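# Phase transitions on inhomogeneous spin chains under non-Boltzmann acceptance rules and applications to fast simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spin-flip dynamics in which an energy change $\Delta$ is accepted with probability $a(\Delta)$, where $a$ is positive, non-increasing and tends to zero. We prove that all bounded finite-range interactions on the line have a unique invariant measure if and only if $a(\Delta)/a(-\Delta)$ is a Boltzmann factor. The interactions may be many-body and need not be translation invariant. For every other rule we construct a chain with two invariant measures, and rings of $N$ spins with mixing time at least $\exp(N^\gamma)$. For the power-law rules of fast simulated annealing and any given temperature, there is a chain that remembers its initial state forever under every schedule that stays below this temperature.

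## 1. Introduction

Many Monte Carlo minimization schemes propose a change of one variable, compute the energy difference $\Delta$, and accept the change with some probability $a(\Delta)$. In classical simulated annealing this probability satisfies

$$a(\Delta)=\mathrm e^{-\beta\Delta}a(-\Delta),\tag{1}$$

so that the Gibbs distribution is invariant, and $\beta$ is raised slowly. Rigorous conditions on the cooling were found by Geman and Geman [7] and Hajek [10].

In the hope of cooling faster, Penna [15] and Tsallis and Stariolo [17] replaced the exponential by a power law. Nishimori and Inoue [14] proved that the resulting process forgets its initial state under suitable schedules. Gielis and Maes [9] treated general serial dynamics by a coupling that needs only a lower bound on the noise, and applied it to several non-Boltzmann rules. These results concern a fixed number $N$ of variables. At constant noise, the coupling bounds the relaxation time by $\mathrm e^{CN}$.

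For the classical rule this bound is far too pessimistic when the geometry is simple. A chain with bounded finite-range interactions relaxes in polynomial time, and the infinite chain has a unique invariant measure [11]. It is natural to ask which other acceptance rules have this basic property.

In this paper we show that there are none, among positive non-increasing rules that tend to zero. Any violation of (1), however small, produces a phase transition for a suitable one-dimensional energy function, which is many-body and spatially inhomogeneous. For power-law rules, one energy function works for all temperatures below a given one, and for all schedules in that range.

One-dimensional systems that store information despite noise go back to Cirel'son [3], whose rules vary in space and time, and to Gács [6], whose rules are homogeneous. There the transition probabilities are designed freely. Physical realizations of noisy automata have been proposed using time-periodic Hamiltonians [18], and using pumps and two-temperature ratchets [16]. Here the acceptance rule is prescribed and is the same for all spins. Only a static energy function is at our disposal.

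The construction is self-contained, but it borrows several ideas. Computing by a biased walk is the principle of Bennett's Brownian computers [1]. The hierarchy of simulations comes from [3, 6], and we organize it by alternating error reduction with alphabet reduction, as in Dinur [5]. We also use self-correcting waves from [2] and ordered locking from [12].

Section 2 states the main results and section 3 applies them to annealing. The construction is in section 4, and the theorems are deduced in section 5. Two elementary estimates are left to the appendix.

## 2. Definitions and main results

We consider spins $\sigma(i)\in\{0,1\}$, with $i$ in $\mathbb Z$ or in the ring $\mathbb Z_N$. An *interaction* of range $R<\infty$ and strength $J<\infty$ is a family of functions $U_i$ of $\sigma(i),\dots,\sigma(i+R)$ with $\|U_i\|\le J$. If $\sigma^i$ denotes $\sigma$ with spin $i$ flipped, the energy change of this flip is

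$$D_i(\sigma)=\sum_j\,[U_j(\sigma^i)-U_j(\sigma)].$$

**Definition 1.** *An acceptance rule is a non-increasing function $a:\mathbb R\to(0,1]$ with $a(\Delta)\to0$ as $\Delta\to+\infty$. It is of Boltzmann type if (1) holds for some $\beta$ and all $\Delta$.*

A *schedule* in a family $\mathcal A$ of acceptance rules is a choice $a_t\in\mathcal A$, $t\ge0$, with $a_t(\Delta)$ measurable in $t$. Each spin carries an independent Poisson process of *marks* $(t,u)\in[0,\infty)\times[0,1]$ of unit intensity. At such a mark, spin $i$ flips if $u\le a_t(D_i(\sigma))$. On a ring this is random serial updating, with on average $N$ steps per unit time.

For a constant schedule on a ring, $t_{\rm mix}$ is the first time at which the law is within variational distance $1/4$ of the invariant one, for all initial states.

**Theorem 1.** *Let the acceptance rule $a$ be used at all times.*

*(i) If $a$ is of Boltzmann type, every interaction on $\mathbb Z$ has exactly one invariant measure, and every interaction on $\mathbb Z_N$ has $t_{\rm mix}\le C(a,R,J)N^2$.*

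*(ii) Otherwise there exist $R,J<\infty$ and $\gamma>0$ such that some interaction on $\mathbb Z$ of range $R$ and strength $J$ has at least two invariant measures. Moreover, for every large $N$, some interaction on $\mathbb Z_N$ of that range and strength has $t_{\rm mix}\ge\exp(N^\gamma)$.*

Part (i) is known. Part (ii) is a special case of a result for time-inhomogeneous dynamics, which uses the following notion.

**Definition 2.** *A family $\mathcal A$ of acceptance rules is a ratchet family if the following two conditions hold.*

*(a) One has $a_*=\inf_{a\in\mathcal A}a(0)>0$, and $\sup_{a\in\mathcal A}a(B)/a(\Delta)\to0$ as $B\to\infty$, for every $\Delta$.*

*(b) There are a 3-periodic sequence $(\Delta_j)_{j\ge1}$ with $\Delta_1\le0$ and $\Delta_1+\Delta_2+\Delta_3=0$, a summable positive sequence $(g_j)_{j\ge1}$, and $\kappa<1$, such that*

$$a(-\Delta_j)\,g_j\le\kappa\,a(\Delta_{j+1})\,g_{j+1}\qquad(j\ge1,\ a\in\mathcal A).\tag{2}$$

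Condition (2) makes a walker drift forward in a periodic energy profile with steps $\Delta_j$, although the profile has no overall slope.

**Theorem 2.** *For every ratchet family $\mathcal A$ there exist $R,J<\infty$ and $\gamma>0$ with the following properties.*

*(i) There are an interaction on $\mathbb Z$ of range $R$ and strength $J$, configurations $\eta^0,\eta^1$, and disjoint events $A^0,A^1$ depending on finitely many spins, such that for every schedule in $\mathcal A$ and all $t\ge0$*

$$\mathbb P(\sigma_t\in A^c\mid\sigma_0=\eta^c)\ge\tfrac9{10},\qquad c=0,1.\tag{3}$$

*(ii) For every large $N$ the same holds on $\mathbb Z_N$, for $t\le\exp(N^\gamma)$.*

**Remark 1.** The interaction depends on the rule, and its range is large. There is thus no conflict with results such as [4], where uniqueness for a fixed system survives a small violation of detailed balance.

**Remark 2.** We do not know whether translation-invariant interactions, or pair interactions, suffice in theorem 1(ii). Our exponent $\gamma$ is very small and has not been optimized.

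## 3. Simulated annealing

**Example 1.** For $\beta>0$, the Metropolis rule $\min\{1,\mathrm e^{-\beta\Delta}\}$ and the heat bath rule $(1+\mathrm e^{\beta\Delta})^{-1}$ are of Boltzmann type. The average of two Metropolis rules with different temperatures is not. So theorem 1(ii) applies as soon as one tosses a coin between two temperatures at each step.

**Example 2.** Let $\lambda>0$. For two-valued spins, the rule of [9, example 5] and the Metropolis-like rule of [17] take the forms

$$a_\beta(\Delta)=\frac1{1+\max\{1+\beta\Delta,\frac12\}^{\lambda}},\qquad a_\beta(\Delta)=\frac1{\max\{1+\beta\Delta,1\}^{\lambda}}.\tag{4}$$

**Theorem 3.** *For either rule in (4), and all $\lambda,\beta_0>0$, the family $\{a_\beta:\beta\ge\beta_0\}$ is a ratchet family. Hence one interaction on $\mathbb Z$, depending on $\lambda$ and $\beta_0$, satisfies (3) for all times and all measurable schedules $\beta_t\ge\beta_0$.*

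On a fixed finite system, slow enough cooling makes these dynamics forget the initial state [9, 14]. By theorems 2 and 3, there are rings on which this takes a time at least $\exp(N^\gamma)$, and an infinite chain on which it never happens, however slowly one cools from $\beta_0$.

**Example 3.** Replace $\beta$ by $\beta/\lambda$ in the first rule of (4). As $\lambda\to\infty$ it tends to the heat bath rule, and [9, example 6] uses this closeness to transfer convergence from one to the other at fixed $N$. Theorem 3 nevertheless applies for each finite $\lambda$.

The rules of [9, examples 3 and 4] use the total energy rather than energy differences. They are reversible and are not covered here.

## 4. A simulation argument

An *automaton* consists of a ring of cells, whose number is a multiple of 100, a finite alphabet $S$, and a rule $F_x:S^3\to S$ for each cell $x$. The rule reads the cells $x-1,x,x+1$.

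An *execution* consists of an initial configuration and a sequence of events with non-decreasing times, finitely many in each bounded interval. Each event concerns one cell. It is either an *update*, which applies the rule and may leave the state unchanged, or an *error*, which changes the state arbitrarily.

The *box* $(x,k)$ is cell $x$ during $[k,k+1)$. A box without an update is a *stall*. Errors and stalls are called *faults*, and $\nu(A)$ is the number of faults in a set $A$ of boxes. In the absence of faults, a cell is updated in every time interval of length 2.

**Definition 3.** *A random execution is $\varepsilon$-sparse if $\mathbb P(\nu(A)\ge k)\le\varepsilon^k$ for every finite set $A$ of boxes and every integer $k\ge|A|$.*

We first show that a ratchet can drive any automaton.

**Lemma 1.** *Let $\mathcal A$ be a ratchet family, $S$ a finite alphabet and $\varepsilon>0$. There are an integer $\ell$ and distinct rest patterns in $\{0,1\}^\ell$, one for each $s\in S$, such that every automaton with alphabet $S$ has an interaction on $\ell$ spins per cell with these properties.*

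*(a) There is one term for each cell $x$. It involves only the cells $x-1,x,x+1$, and depends on the automaton only through $F_x$.*

*(b) Start from rest patterns and use any eventually constant schedule in $\mathcal A$. Then the last rest patterns visited by the cells form an $\varepsilon$-sparse execution, when time is read on a deterministic clock that shows at most $t$ at time $t$.*

*(c) In the setting of (b), a given cell is at rest at a given time with probability at least $1-\varepsilon$.*

**Proof.** We use parameters $\tau,m,B,\Lambda$, chosen in this order, each large in terms of the previous ones. We take $m\equiv1\pmod 6$ and put $M=|S|^3$. All estimates will be uniform in the automaton and the schedule.

*The energy.* A cell has one spin for each $s\in S$, and in the rest pattern of $s$ only this spin equals 1. For each triple $(l,s,r)$ the cell has further spins $z_1,\dots,z_{(m-1)/2}$. Let $z_0$ be the spin of $s$ and $z_{(m+1)/2}$ that of $F_x(l,s,r)$.

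The *track* $(l,s,r)$ is a sequence of patterns with positions $0,\dots,m+1$. At position $2j$ only $z_j$ equals 1, and at position $2j+1$ only $z_j$ and $z_{j+1}$ do. Two track patterns differ by one flip exactly when they are consecutive on a track. We call $z_1$ the *entrance* and $z_{(m-1)/2}$ the *exit*. Entrances and exits are the $2M$ *doors* of the cell.

Give the positions the heights

$$h(0)=h(m+1)=0,\qquad h(1)=B,\qquad h(j+1)=h(j)+\Delta_j\quad(1\le j<m).\tag{5}$$

Then $h(m)=B$ and $0\le h\le2B$. Let $H_x=h(j)$ if cell $x$ is at position $j$ of a track, and $H_x=0$ otherwise.

A cell is *travelling* if it is at an interior position of a track $(l,s,r)$ while its left and right neighbours rest in $l$ and $r$. It is *damaged* if it is neither travelling nor at rest. For a damaged cell, $V_x$ is the Hamming distance to the nearest rest pattern. Otherwise $V_x=0$. The energy is

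$$U=\sum_x(\Lambda V_x+H_x),$$

which satisfies (a).

*The possible flips.* Call a flip *forbidden* if it increases $\sum_xV_x$. It then costs at least $\Lambda-2B$. The other flips are as follows.

- A cell at rest can only become travelling, through a door and at cost $B$. Indeed, leaving rest cannot lower $V_{x\pm1}$. In particular, the neighbours of a travelling cell cannot move.
- A travelling cell can only step along its track, at the cost given by (5).
- A damaged cell can only lower $V_x$. Indeed, all rest patterns have the same parity, so each flip changes the distance to them by exactly one. A flip towards a nearest rest pattern has negative cost.

None of these flips increases any $V_y$.

*The clock.* Call a mark *strong* if $u\le a_t(B)$, and *illegal* if $u\le a_t(\Lambda-2B)$. A forbidden flip needs an illegal mark. For the rest of the proof we measure time by

$$\varphi(t)=\int_0^ta_s(B)\,\mathrm ds.$$

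Strong marks then have rate 1 on each spin. By definition 2(a), the rate of illegal marks tends to 0 as $\Lambda\to\infty$, and the rate of marks with $u\le a_t(0)$ tends to infinity as $B\to\infty$.

A *free walk* on a track follows the marks, with the costs (5), until it reaches $0$ or $m+1$. A travelling cell follows the free walk as long as it and its neighbours receive no illegal mark. Lemma A1 gives three facts:

- From position 1 the walk ends at $m+1$ with probability at least $p>0$, independent of $m$ and $B$.
- From position $m$ it ends at $0$ with probability tending to zero as $m\to\infty$.
- For fixed $m$, its duration tends to zero in probability as $B\to\infty$.

*Return to rest.* Divide the first half of a time interval $I$ into $\ell$ equal parts. Say that cell $y$ *settles* in $I$ if each of its spins has a mark with $u\le a_t(0)$ in each part, and all its free walks started at the midpoint of $I$ end within $I$. For fixed $|I|$ this has probability tending to 1 as $B\to\infty$.

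Suppose that $y$ settles in $I$, that its doors receive no strong mark in $I$, and that $y-1,y,y+1$ receive no illegal mark in $I$. Then $V_y$, if positive, decreases in each part. It therefore vanishes at the midpoint, and $y$ is at rest at the end of $I$.

Applying this to a short interval before the given time proves (c). For times close to 0, use instead that the cell starts at rest.

*Updates happen.* Number the tracks of $x$ from 1 to $M$, and call a time interval of length $M+1$ *good* for $x$ if the following holds.

- In its first unit, the cells $x-1,x,x+1$ settle and their $6M$ doors receive no strong mark.
- In the $j$th subsequent unit, $1\le j\le M$, these doors receive exactly one strong mark. It is on the entrance of track $j$ of $x$, and the free walk started from position 1 at that moment reaches $m+1$ within the unit.

The units are independent. For large $B$, the first has probability at least $\mathrm e^{-6M}/2$. In each of the others, with probability $(1-\mathrm e^{-3M})/6M$ the first strong mark on a door falls in the first half and on the right entrance. With probability at least $p/2$ the walk then succeeds within a short time containing no further such mark. The remaining time is free of such marks with probability at least $\mathrm e^{-6M}$. So an interval is good with probability at least some $p'>0$ that depends only on $p$ and $M$.

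Suppose a good interval has no illegal mark on $x-2,\dots,x+2$. After the first unit the three cells rest in some states $l,s,r$. The marks on the wrong entrances are rejected, and $x$ then runs through the track $(l,s,r)$.

*Counting faults.* When $x$ returns to rest, record an update if it has run from $0$ to $m+1$, travelling throughout. Otherwise record an error if its rest pattern has changed. This defines an execution. As its time unit we take $\tau$, a multiple of $M+1$.

Call a strong mark on an exit *bad* if the free walk started from $m$ at that moment does not reach $m+1$ within time 1. Let $Z(x,k)$ be the sum of three quantities for the box $(x,k)$: the number of illegal marks on $x-2,\dots,x+2$, the number of bad marks on $x$, and the indicator that none of its $\tau/(M+1)$ consecutive subintervals is good.

A stall implies $Z\ge1$. An excursion from rest that ends in an error begins with a bad mark, or contains an illegal mark on $x-1,x,x+1$. If the error lies in box $k$, this mark lies in box $k$ or $k-1$, unless the excursion covers box $k-1$, which is then a stall. Hence, with $Z(x,-1)=0$,

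$$\nu(x,k)\le2Z(x,k)+2Z(x,k-1).\tag{6}$$

For any $\zeta>1$ we can arrange $\mathbb E\zeta^{Z}\le2$. By Hölder's inequality it suffices to treat the three summands separately, with $\zeta^3$ in place of $\zeta$. For the indicator, choose $\tau$ large. The number of bad marks is bounded by a Poisson variable of mean $M\tau$, and it vanishes with probability close to 1 once $m$ and then $B$ are large. For the illegal marks, choose $\Lambda$ large.

The variable $Z(x,k)$ depends only on the marks of $x-2,\dots,x+2$ during boxes $k$ and $k+1$. So these variables split into 27 classes, each consisting of independent variables. By (6) and the inequalities of Hölder and Markov,

$$\mathbb P(\nu(A)\ge k)\le\zeta^{-k/108}\,2^{2|A|/27}.$$

For large $\zeta$ this proves (b). $\square$

It remains to build an automaton that keeps one bit in every sparse execution. From now on each state has a distinguished *main bit*.

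**Definition 4.** *An automaton $\mathcal G$ simulates $\mathcal F$ with parameters $(Q,L,r,\rho)$ if the following holds. Each cell $X$ of $\mathcal F$ corresponds to a block of $Q$ consecutive cells of $\mathcal G$, and each configuration of $\mathcal F$ has an encoding. Every execution of $\mathcal G$ started from this encoding determines an execution of $\mathcal F$ started from that configuration, with a time unit $L$ times longer. Write $\nu'$ for its fault count, and $\bar\nu(X,T)$ for the number of faults of $\mathcal G$ in the blocks $X-r,\dots,X+r$ during the box $(X,T)$. Then:*

*(a) Whenever $T_0\le T_1$, and $T_0=0$ or $\bar\nu(X,T_0-1)=0$,*

$$\sum_{T=T_0}^{T_1}\nu'(X,T)\le\rho\sum_{T=T_0}^{T_1}\bar\nu(X,T).\tag{7}$$

*(b) If $\bar\nu$ vanishes on $(X,T-1)$ and $(X,T)$, and the main bit of $X$ equals $c$ throughout these boxes, then all main bits in block $X$ equal $c$ throughout $(X,T)$. For $T=0$ the earlier box is ignored.*

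By lemma A2, such a simulation turns an $\varepsilon$-sparse execution of $\mathcal G$ into an $\varepsilon'$-sparse execution of $\mathcal F$, where

$$\varepsilon'=(C\varepsilon)^{1/((2r+1)\rho)},\qquad C=C(Q,L,r,\rho).\tag{8}$$

We need one intermediate notion. In a *register automaton* a state is a word of $n$ bits, the first of which is the main bit. The rule at $X$ reads the five cells $X-2,\dots,X+2$ and flips at most one bit. In its executions we require each error to flip exactly one bit.

**Lemma 2.** *Let $q\ge2$. Every automaton with alphabet $S$ is simulated by a register automaton with $n=4q|S|+1$ bits and parameters $(1,50nq,3,3/q)$.*

**Proof.** *The rule.* Besides its main bit, a cell has a register of $q$ bits for each $v\in S\times\{0,1\}^2$. The *leader* is the $v$ whose register has the most ones, with ties broken by a fixed order. The cell is *pure* if one register is full and the others are empty. A state $s$ is encoded by the pure word with leader $(s,0,0)$ and the main bit of $s$.

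The two extra bits in $v$ regulate whose turn it is. Cell $X$ *owns* the bond $\{X,X+1\}$ if the second extra bit of its leader equals the first extra bit of the leader of $X+1$. Otherwise $X+1$ owns it. The bonds $\{2j,2j+1\}$ are *inner* and the others are *outer*.

A cell is *entitled* if it owns its inner bond and its neighbour across the outer bond does not own both of its own bonds. Two neighbours are never both entitled.

Suppose $X$ is entitled and both its neighbours are pure. Then its *target* is obtained by applying $F_X$ to the $S$-components of the three leaders, and choosing the extra bits so that $X$ would own neither bond. In all other cases the target is the leader. An update performs the first applicable action below, if there is one.

1. If the cell is pure and its main bit differs from that of its leader, flip the main bit.
2. If the target register is not full, add a one to it.
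3. Remove a one from a register other than the target, using the leader's only if there is no alternative.

An update never lowers the largest register count. It either keeps the leader or makes the target the leader. An update that changes the leader is called a *move*.

*Progress.* Put $w=2n$ and suppose there are no faults within distance 3 of $X$. A cell whose target stays fixed for a time $w$ becomes pure with that target as leader.

An entitled cell cannot remain entitled for a time $2w$ without moving. Indeed, its neighbours are not entitled, so they are pure after time $w$. From then on its target is fixed and differs from its leader.

A bond changes owner only when its owner moves. So a cell owning both bonds moves within time $2w$. Now let a cell own only its inner bond. Within time $2w$ either it moves, or its outer neighbour owns both bonds. In the second case that neighbour moves within a further $2w$ and hands over the outer bond.

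Thus the owner of an inner bond moves within time $6w$. So $X$ and its inner partner move alternately, and $X$ is pure whenever the partner moves. In particular,

$$\text{in a fault-free interval of length }25w,\ X\text{ is pure, moves once, and is pure again.}\tag{9}$$

*The simulated execution.* The simulated state of $X$ is the $S$-component of its leader when it was last pure. An *excursion* lasts from an event that destroys purity to the next event that restores it.

Suppose an excursion leads from $s$ to $s'$, and let $f=F_X(l,\cdot,r)$, where $l,r$ are the simulated states of the neighbours at its end. If $s'=f^j(s)$ for some $j\ge1$, record $j$ updates, with $j$ minimal. Otherwise record an error if $s'\ne s$.

We claim that an error is recorded only if the cells $X-1,X,X+1$ suffer at least $q/2$ errors during the excursion. The proof rests on one observation. If a cell is pure with leader $v$ and then suffers fewer than $q/2$ errors, every later leader is $v$ or an intervening target. This is because the largest count stays above $q/2$, while any register that is neither $v$ nor a target stays below $q/2$.

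Assume there are fewer than $q/2$ errors. If every update of the excursion has the leader as its target, the leader never changes and $s'=s$.

Otherwise consider the first update with a different target. At that moment both neighbours are pure. Until the excursion ends, $X$ is impure, so their targets are their leaders. By the observation their leaders do not change, and so have $S$-components $l$ and $r$. By the observation and induction, every leader of $X$ then has an $S$-component $f^j(s)$ with $j\ge0$. This proves the claim. It also shows that the excursion containing the move in (9) records an update.

*Conclusion.* If $\bar\nu(X,T_0-1)=0$, then by (9) every excursion ending after that box begins in or after it. Distinct excursions are disjoint, so the recorded errors satisfy (7) with constant $2/q$.

A simulated box consists of $q$ intervals of length $25w$. If it is a stall, each of them contains a fault, so $\bar\nu\ge q$. This gives (a) with $\rho=3/q$.

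For (b), note that an update can start an excursion only when the main bit is correct. By (9) this happens in box $T-1$, and afterwards action 1 can only set the main bit to $c$. For $T=0$ it is correct initially. $\square$

Lemma 2 suppresses faults but enlarges the alphabet. The next lemma reduces the alphabet again. The essential point is that $\rho_0$ does not depend on $n$.

**Lemma 3.** *There are an alphabet $S_0$ and a constant $\rho_0\ge1$ with the following property. For every $n$ there are $Q,L$ such that every register automaton with $n$ bits is simulated by an automaton with alphabet $S_0$ and parameters $(Q,L,24,\rho_0)$.*

**Proof.** The idea is that each block locks its neighbourhood, looks up its rule in a table, flips at most one bit, and starts afresh.

*Layout.* A block has $n$ *memory cells*, which hold the word of $X$, followed by $4^{5n}$ *table cells*. Its first cell also contains a *gate*. At each update, the main bit of the first cell copies the memory bit stored there, and the main bit of any other cell copies that of its left neighbour.

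Each $X$ has a *chain* of nodes within the blocks $X-2,\dots,X+2$. Consecutive nodes lie in the same cell or in adjacent cells. In order, the chain consists of:

- a *root*;
- a path through the five gates, in increasing order of the block index modulo 5, with a *gate node* at each;
- a path to the first cell of block $X-2$, which holds a *starter* followed by a *loop node*;
- one *scan node* in each cell of the five blocks, from left to right;
- a *last node*.

The number of nodes in a cell is bounded by an absolute constant. A node is *idle*, *busy* or *done*. It holds a message from a fixed finite set and two private bits. A gate holds an ordered list of its five gate nodes. Thus $S_0$ does not depend on $n$. The layout and the table are built into the rules $F_x$. In an encoding all nodes are idle and all main bits in a block equal its first memory bit.

*Transitions.* An update of a cell treats its nodes one after another, according to these rules.

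(i) An idle node with a busy predecessor and an idle successor is *ready*. It becomes busy and computes its message from that of its predecessor.

(ii) A busy node whose successor is done becomes done, and takes over the successor's *verdict*.

(iii) A done node whose predecessor is not busy becomes idle.

Conditions on a missing predecessor or successor are void. There are two exceptions. The five nodes of a gate perform (i) jointly: if none is busy, the first ready one in the list becomes busy and goes to the end of the list. Also, a loop node that receives the verdict *again* becomes idle instead of done. Its busy predecessor then causes it to send another *wave* along the scan.

*The search.* On becoming busy, the starter sets a private bit. The loop node reads and clears this bit when it sends a wave, and in this way labels the first wave.

The private bits $(u_i,v_i)$ of the scan nodes in the $5n$ memory cells form a binary counter, with the least significant digit first. A first wave sets it to zero, and any other wave increments it. As it passes, the wave also checks whether the new $u$ equals the memory contents.

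Each scan node in a table cell of block $X$ has a private tick, which a first wave erases on arrival. A wave ticks the first unticked table node and reads its table entry. In this way the entries correspond to the successive counter values $(u,v)$. The entry is 1 exactly when the rule at $X$, applied to $u$, flips a bit and $v$ is the indicator of that bit.

The last node issues the verdict *write* if $u$ matched and the entry was 1. It issues *stop* if no unticked node was found, and *again* otherwise. A scan node in a memory cell of block $X$ that has $v_i=1$ and receives *write* flips its memory bit and passes on *stop*.

*Waves run correctly.* When a node performs (i), its successor is idle. In the absence of errors, the successor's next transition is therefore (i), using this node's message, and the node stays busy until the successor is done. By induction, the activation travels down the rest of the chain and the verdict returns as described, whatever the earlier states of these nodes were. Once a node has been reached, it does nothing outside these waves until the initiating node is activated again.

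*Progress.* The *rank* of a node is the number of gate nodes after it in its chain. The five nodes of a gate have equal rank. We claim that a node of rank $k$ in chain $X$ stays busy for a time bounded in terms of $n$, provided there are no faults within $2+4k$ blocks of $X$.

We use induction on the rank, and within a rank on the distance to the last node. The last node becomes done at its next update. Let node $i$ be busy. If node $i+1$ is done, node $i$ ceases to be busy at its next update. If node $i+1$ is busy, the induction hypothesis applies to it.

If node $i+1$ is idle, then node $i+2$, if present, becomes idle within a bounded time and stays so. Node $i+1$ is then ready until it becomes busy. This happens at its next update unless it is a gate node. A gate node waits for the rivals now busy and is overtaken at most four times, and these rivals have rank $k-1$.

It remains to bound the repetitions when node $i$ is the starter. Each newly sent wave after the first ticks one more table node or ends the search, so their number is bounded. This proves the claim.

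A *round* of $X$ lasts from one transition (i) of its root to the next. By the claim there is an integer $W=W(n)\ge Q$ such that a round starts in every interval of length $W$ without faults within 22 blocks. Put $L=5W$.

*The simulated execution.* A round of $X$ is *sound* as long as no error has occurred in its five blocks since it began. A write is *proper* if it is made by a wave of a round that is still sound. All other writes are *improper*.

During the search of a sound round, its five gate nodes are busy. So no other chain $Y$ can make a proper write in these blocks. Otherwise both chains would have passed the gate of $Y$ by (i) and stayed busy there, which the gate rule excludes.

Suppose a round is sound up to the end of its search, and no improper write has occurred in its five blocks since it began. Then the memory is constant during the search, and the round performs exactly the rule at $X$, possibly without a flip. We record this as an update. Every other change of a memory bit is recorded as an error.

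*Counting improper writes.* For a chain $Y$, let $\Phi$ count the busy nodes that are last, or whose successor is idle, or whose successor is done with a verdict other than *stop*. Inspection of (i)–(iii) and of the loop rule shows the following.

- The start of a round raises $\Phi$ by one, and no other transition raises it.
- A write lowers $\Phi$ by one, and so does the issue of *stop* by the last node.
- An error raises $\Phi$ by at most an absolute constant $C_0$.

Start counting at a moment when no node of $Y$ is busy. This is the case at time 0, and just before the end of a complete sound round. Let $e$ be the number of subsequent errors in the five blocks of $Y$.

Each complete sound round accounts for one decrease of $\Phi$ that is not an improper write, and there are at most $e+1$ other rounds. So there are at most $(C_0+1)e+1$ improper writes. If $e=0$ there are none. Their number is therefore at most $(C_0+2)e$.

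*Conclusion.* Suppose $\bar\nu(X,T)=0$. Each chain $Y$ with $|Y-X|\le2$ completes a sound round during the first $2W$ time units of the box, and makes no improper write in the remainder. So $X$ records an update, and the box is not a stall. Also, the round of $X$ that is in progress at the end of the box began after these $2W$ units.

Now consider the recorded errors in (7). Each is a direct error in a memory cell, an improper write of $X$, or a proper write whose round contains an improper write of one of the five chains. A round has at most one proper write. The preceding count, started in box $T_0-1$ or at time 0, thus gives (7) with an absolute constant $\rho_0$.

Property (b) follows from the copying of main bits, since $L\ge2Q$. $\square$

**Lemma 4.** *There are $Q\ge2$ and $\varepsilon\in(0,1/20)$ such that, for every $K\ge1$, some automaton with alphabet $S_0$ on $100Q^K$ cells has configurations $\xi^0,\xi^1$ with the following property. In every $\varepsilon$-sparse execution started from $\xi^c$, the main bit of any given cell at any given time $t\le\exp(2^K)$ equals $c$ with probability at least $19/20$.*

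**Proof.** Put $\alpha=1/(49\rho_0)$ and fix $q\ge63/\alpha$. Apply lemma 2 with $S=S_0$, and then lemma 3. This replaces an automaton with alphabet $S_0$ by one with the same alphabet and $Q$ times as many cells. By (8), an $\varepsilon$-sparse execution of the new automaton yields an execution of the old one with sparsity

$$\big(C_2(C_1\varepsilon)^{\alpha}\big)^{q/21}\le\varepsilon^2,$$

for all small enough $\varepsilon$.

At level $K$ take 100 cells whose rules leave their states unchanged, all started with main bit $c$. Perform the replacement $K$ times to obtain the levels $K-1,\dots,0$, and let $\xi^c$ be the resulting encoding. The execution at level $k$ is $\varepsilon^{2^k}$-sparse.

Consider the boxes of level $k$ that begin by time $t$. Let $p_k$ be the largest probability that the main bit differs from $c$ at some moment in such a box. Two applications of definition 4(b) give

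$$p_k\le C\varepsilon^{\alpha2^k}+4p_{k+1}.$$

At the top level only an error can change the main bit, so $p_K\le(t+1)\varepsilon^{2^K}$. Hence

$$p_0\le C\sum_{k\ge0}4^k\varepsilon^{\alpha2^k}+4^K(t+1)\varepsilon^{2^K}.$$

For small $\varepsilon$ this is at most $1/20$, for all $K$ and all $t\le\exp(2^K)$. $\square$

## 5. Proofs

**Proof of theorem 2.** Apply lemma 1 to the automata and the $\varepsilon$ of lemma 4. Let $\eta^c$ consist of the rest patterns of $\xi^c$. Let $A^c$ be the event that cell 0 rests in a state with main bit $c$.

The law at time $t$ does not depend on the later schedule, so we may take the schedule eventually constant. The two lemmas then give (3) on the ring of $N_K=100\ell Q^K$ spins, for $t\le\exp(2^K)$.

If $N_K\le N<N_{K+1}$, add non-interacting spins, at most $Q\ell$ after each cell. The range and strength remain bounded. Since $2^K\ge N^\gamma$ for $\gamma<\log2/\log Q$ and large $N$, this proves (ii).

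For (i), extend the rules and the two initial states of the $K$th ring periodically to $\mathbb Z$. There are finitely many maps $S_0^3\to S_0$. So along a subsequence, the rule and both initial states at each cell are eventually constant. By lemma 1(a), the limit defines an interaction with the same bounds.

Fix $t$ and a schedule. Almost surely there are, on both sides of cell 0, stretches of $R$ spins without marks up to time $t$. The state of cell 0 is determined by the data up to and including these stretches. Hence the probabilities in (3) converge along the subsequence, and (3) holds in the limit. $\square$

**Proof of theorem 1.** (i) The rates are bounded, uniformly positive, of finite range, and satisfy detailed balance. For such dynamics on $\mathbb Z$ every invariant measure is a Gibbs state, with no assumption of translation invariance [11]. The Gibbs state is unique because the interaction energy across a cut is uniformly bounded [8, section 8.3].

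On a ring, let $\pi$ be the Gibbs distribution, and join $\sigma$ to $\sigma'$ by flipping the differing spins in order. For a configuration $\omega$ on this path, put $\omega'=\sigma+\sigma'-\omega$. A transition of the path, together with $\omega'$, determines the pair $(\sigma,\sigma')$. Moreover $\pi(\sigma)\pi(\sigma')\le C\pi(\omega)\pi(\omega')$, since only terms near two cuts differ.

The path bound on the spectral gap [13] then gives a relaxation time at most $CN$. Since $\log(1/\min\pi)\le CN$, we obtain $t_{\rm mix}\le CN^2$.

(ii) The function $\psi(\Delta)=\log[a(-\Delta)/a(\Delta)]$ is odd and non-decreasing. If it were additive it would be linear, and $a$ would be of Boltzmann type. So there are $\Delta_1,\Delta_2,\Delta_3$ with sum zero and $\sum_j\psi(\Delta_j)\ne0$. After reversing signs and relabelling if necessary, we have $\sum_j\psi(\Delta_j)<0$ and $\Delta_1\le0$.

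Choose $\kappa<1$ with $\theta=\kappa^{-3}\exp\sum_j\psi(\Delta_j)<1$. Put $g_1=1$ and define the other $g_j$ by equality in (2). Then $g_{j+3}=\theta g_j$, so $\{a\}$ is a ratchet family and theorem 2 applies.

On $\mathbb Z$, any limit point $\mu^c$ of the time averages of the laws started from $\eta^c$ is invariant, and $\mu^c(A^c)\ge9/10$. Thus $\mu^0\ne\mu^1$. On $\mathbb Z_N$ the two laws are at variational distance at least $4/5$ up to time $\exp(N^\gamma)$, which gives the bound on $t_{\rm mix}$. $\square$

**Proof of theorem 3.** Both rules satisfy

$$\tfrac12(1+\beta\Delta)^{-\lambda}\le a_\beta(\Delta)\le(1+\beta\Delta)^{-\lambda}\qquad(\Delta\ge0).$$

Hence $a_\beta(0)\ge1/2$. For $B>\Delta\ge0$ and $\beta\ge\beta_0$,

$$\frac{a_\beta(B)}{a_\beta(\Delta)}\le2\left(\frac{1+\beta_0\Delta}{1+\beta_0B}\right)^{\lambda}.$$

With monotonicity, this gives definition 2(a).

For $E>0$ take $(\Delta_1,\Delta_2,\Delta_3)=(-E,-E,2E)$ and $\delta=(1+\beta_0E)^{-\lambda}$. Then

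$$a_\beta(E)\le\delta,\qquad a_\beta(-E)\ge\tfrac12,\qquad a_\beta(2E)\ge2^{-\lambda-1}a_\beta(E).$$

So (2) holds with $\kappa=1/2$ if the ratios $g_{j+1}/g_j$ periodically take the values $4\delta$, $2^{\lambda+2}$ and $4$. Their product is $2^{\lambda+6}\delta$. For large $E$ this is less than 1, and $(g_j)$ is summable. $\square$

## Appendix

**Lemma A1.** *Consider the free walk with heights (5), for a schedule in a ratchet family. Put $g_0=\kappa a_*g_1$ and $\Delta_*=\max_j\Delta_j$. From position 1 the walk ends at $m+1$ with probability at least $g_0/\sum_{j\ge0}g_j$. From position $m$ it ends at $0$ with probability at most $g_m/g_0$. Its expected duration on the clock $\varphi$ is at most $C(m)\sup_{a\in\mathcal A}a(B)/a(\Delta_*)$.*

**Proof.** Let $G(j)=\sum_{i=j}^mg_i$, so that $G(m+1)=0$. At an interior position $j$, the drift of $G$ is the backward rate times $g_{j-1}$ minus the forward rate times $g_j$. By (2), this is at most $-(1-\kappa)a_t(\Delta_j)g_j$. At $j=1$ we use $a_t(-B)\le1$ and $a_t(\Delta_1)\ge a_*$. At $j=m$ we use $a_t(-B)\ge a_t(\Delta_m)$.

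By optional stopping, the expected integral of $a_t(\Delta_*)$ over the lifetime of the walk is at most $G(0)/((1-\kappa)\min_{j\le m}g_j)$. This gives the last assertion. Also, the probability of ending at $0$ from $j$ is at most $G(j)/G(0)$, which gives the other two. $\square$

**Lemma A2.** *If (7) holds and the simulating execution is $\varepsilon$-sparse, then the simulated execution is $\varepsilon'$-sparse, with $\varepsilon'$ as in (8).*

**Proof.** Put $d=2r+1$. Suppose $\nu'(A)\ge k\ge|A|\ge1$. Extend each $(X,T)\in A$ backwards to the column $\{X\}\times[T_0,T]$, where $T_0\le T$ is the largest value allowed in (7). Any two such columns are nested or disjoint. Let $A'$ be their union. Every box of $A'\setminus A$ has $\bar\nu\ge1$.

Let $\tilde A$ be the set of simulating boxes counted by $\bar\nu$ on $A'$, and put $j=\nu(\tilde A)$. Each fault is counted at most $d$ times, so

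$$k\le\rho dj,\qquad|A'\setminus A|\le dj,\qquad|\tilde A|\le vj,\qquad v=d^2(\rho+1)QL.$$

The set $A'$ is determined by the number of boxes added directly before each box of $A$. For given $j$ there are therefore at most $2^{|A|+dj}\le2^{d(\rho+1)j}$ possibilities.

For each of them, $\nu(\tilde A)\ge j$ implies that some $\min\{j,|\tilde A|\}$ boxes of $\tilde A$ contain at least $j$ faults. This has probability at most $(\mathrm ev\varepsilon)^j$. With $\delta=2^{d(\rho+1)}\mathrm ev\varepsilon$, we obtain for $\delta\le1/2$

$$\mathbb P(\nu'(A)\ge k)\le\sum_{j\ge k/(\rho d)}\delta^j\le(2\delta)^{k/(\rho d)}.$$

For $\delta>1/2$ the final bound is trivial. $\square$
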